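# From Final Answers to Unseen Compositions: Two-Step Curricula Can Amplify Error Doubly Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) on compound tasks checks only final answers, yet it is expected to produce modules that recombine correctly. Kong et al. (2026) explain recombination through a **local witness** condition. We ask whether such a condition can become an exact or robust guarantee for final-answer supervision. We consider a perfectly modular learner, measure error uniformly over inputs, and take the worst case over nonexpansive true and learned modules. A curriculum **certifies** a composition if zero training error forces zero error on it.

For chains, certification is decidable in polynomial time, and error on a certified chain is amplified by at most its depth $L$. Routing changes both conclusions. For fixed curricula of two-step tasks with at most five inputs, certification can be PSPACE-complete on trees and EXPSPACE-complete when intermediate results are reused. The worst-case amplification on certified compositions is then $2^{\Theta(L)}$ and $2^{2^{\Theta(L)}}$, respectively. In a four-module example whose last module returns a random bit, every algorithm needs doubly exponentially many final answers from the curriculum, even if it chooses prompts adaptively.

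## 1 Introduction

Language models post-trained on short compositions of skills can solve longer compositions that they have never seen (Yuan et al., 2025). Kong et al. (2026) describe this behavior through two kinds of modules: *skills*, which transform values, and *routing mechanisms*, which decide where values go. They prove that a new composition is consistent once all its local interfaces have been witnessed in training. They also ask whether interface coverage could guide an adaptive curriculum.

Two improvements of their theorem suggest themselves. One is an exact criterion for the compositions that training determines. The other is a bound on test error when training is only approximately successful. For supervision of individual steps, He et al. (2026) prove such a bound, linear in the horizon under matched coverage. The RL stage, however, sees only the end of each task, and later modules can compensate for earlier ones. Appendices A and B discuss earlier work further.

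We determine how far both improvements can go under final-answer supervision, in the worst case over modules. We give the learner the correct decomposition and wiring of every task, and we assume that it is accurate on every input of every training task. The contributions are:

1. **No efficient exact criterion.** For a fixed curriculum of two-step tasks, deciding which compositions are determined can be EXPSPACE-complete (Theorem 3.2).
2. **Sharp error amplification.** With nonexpansive modules, the worst-case factor is linear for chains, exponential for trees, and doubly exponential with reuse (Theorems 3.3 and 3.5). The last example witnesses every small fragment of the test composition in training.
3. **A lower bound for all learners.** With one randomized module, adaptively selecting prompts from the curriculum cannot avoid doubly exponential sample complexity (Corollary 3.4).

| Test composition | One-step curricula | Arbitrary fixed curricula |
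|---|---|---|
| Chain | $L$; in P | $L$; in P |
| Tree | $L$; in P | $2^{\Theta(L)}$; PSPACE-complete |
| With reuse | $L$; in P | $2^{2^{\Theta(L)}}$; EXPSPACE-complete |

*Table 1. Worst-case amplification on certified compositions of depth at most $L$, and the complexity of certification. The linear entries follow from classical arguments. The other two are new and already occur with two-step tasks.*

## 2 Final-Answer Training as a Constraint on Modules

### 2.1 Compositions and Worlds

**Skills and routing.** A *library* is a finite set of module names with positive arities. A *composition of depth $L$* is a program with $L$ steps. Each step applies a module to a tuple of inputs and earlier results, and every step contributes to the last one, which gives the answer. The choice of tuple is the routing. A router that computes something, such as concatenation, counts as a module. Several inputs can be viewed as fields of one prompt.

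**Shapes.** A composition is a *chain* if all its modules are unary, and a *tree* if every intermediate result is used once. General compositions may reuse results. Substituting each step into its uses *unfolds* a composition into a term, which we denote by the same letter.

**Curricula.** A *curriculum* $\mathcal C$ is a finite set of compositions, called tasks. Our lower bounds use two restricted kinds:

- In a **two-step** curriculum, every task has depth exactly two and at most five inputs. Module arities may be large constants.
- In a **binary read-once** curriculum, modules have arity at most two, and each task uses every input and intermediate result once. Task depths may be large constants.

**Worlds.** A *world* consists of a metric space $(X,d)$ and, for each $k$-ary name $h$, a true module $f_h$ and a learned module $g_h$ from $X^k$ to $X$. Both are nonexpansive for the maximum metric on $X^k$, so neither applying a module nor copying a value magnifies an error. Write $s^f$ and $s^g$ for the two evaluations of a composition $s$, and set
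$$\operatorname{err}(s)=\sup_{\xi}\, d\big(s^f(\xi),s^g(\xi)\big).$$
Exact match corresponds to the discrete metric, for which every function is nonexpansive.

**Random answers.** In a *coin world*, $X$ is a finite set of ordinary states and numbers in $[0,1]$. Numbers $p,q$ are at distance $|p-q|$, and all other distinct pairs are at distance 1. No module's output changes when a number among its arguments is replaced by another number, so every module is nonexpansive. We read an output $p$ as a random bit with mean $p$. Then $d$ is the total variation distance between answers.

### 2.2 Certification and Amplification

**Definition 2.1.** The curriculum $\mathcal C$ *certifies* $t$ if $\operatorname{err}(t)=0$ in every world in which all tasks of $\mathcal C$ have error zero. The *amplification* $\kappa(\mathcal C,t)\in[0,\infty]$ is the least $K$ such that, in every world and for every $\varepsilon>0$,
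$$\max_{s\in\mathcal C}\operatorname{err}(s)\le\varepsilon\quad\Longrightarrow\quad\operatorname{err}(t)\le K\varepsilon .$$

The certified compositions are the final-answer counterpart of the composable set of Kong et al. They form the largest set on which success is guaranteed by the names and wiring of the training tasks alone.

## 3 Theoretical Framework: Certification → Amplification

### 3.1 Certification: Which compositions do final answers determine?

**Flips.** Color each module occurrence of a term 0 or 1, meaning that it is evaluated with $f$ or with $g$. Inputs are uncolored. Let $s^c$ denote $s$ colored entirely $c$. A *flip* replaces one occurrence of a subterm
$$s^c(u_1,\dots,u_r)\quad\text{by}\quad s^{1-c}(u_1,\dots,u_r),$$
where $s\in\mathcal C$ and the $u_i$ are colored terms. If an input occurs several times in $s$, the terms in those positions must be identical, including their colors. A *top flip* is one in which the replaced subterm is the whole term. Flips are reversible.

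Let $D(\mathcal C,t)$ be the least number of flips in a sequence from $t^0$ to $t^1$. Let $D_{\rm top}(\mathcal C,t)$ be the least number of top flips in such a sequence. Both are infinite if no sequence exists.

For example, take the tasks $h(a(x),y)$, $h(x,y)$ and $h(x,b(y))$. Applied in this order, they recolor $h(a(x),b(y))$ in three flips. The module $h$ changes color three times.

**Proposition 3.1 (Flip criterion).** *$\mathcal C$ certifies $t$ if and only if $D(\mathcal C,t)<\infty$. Moreover,*
$$D_{\rm top}(\mathcal C,t)\le\kappa(\mathcal C,t)\le D(\mathcal C,t).$$
*If $t$ is not certified, there is a counterexample with finite $X$ and the exact-match metric.*

**Theorem 3.2 (Complexity of certification).** *Fix a library and a curriculum $\mathcal C$, and consider deciding whether $\mathcal C$ certifies a given program $t$.*

1. *The problem is in P if $t$ is restricted to chains, or if every task has depth one.*
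2. *It is in PSPACE for trees and in EXPSPACE in general.*
3. *For each class in part 2, some two-step curriculum makes the problem complete under polynomial-time reductions. So does some binary read-once curriculum.*

**Interpretation.** By the space hierarchy theorem, no condition checkable in polynomial space is both necessary and sufficient for certification. This conclusion is unconditional. It covers witness conditions on neighborhoods of any fixed size, even when combined with polynomial-time connectivity or rank tests.

### 3.2 Amplification: How much training error can a certified composition tolerate?

One might hope that a composition is safe when it is both certified and locally witnessed. The next example has both properties.

**Theorem 3.3 (Doubly exponential amplification).** *There are a library of four modules, a two-step curriculum $\mathcal C$, and one-input compositions $t_n$ of depth $L=n+3$ such that the following hold for every $n\ge2$, with*
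$$N=2^{\,2^{L-1}-3}.$$

1. *$\mathcal C$ certifies $t_n$.*
2. *Every connected fragment of the unfolded $t_n$ with fewer than $n$ modules occurs in $t_{n-1}$, with the same names and argument positions.*
3. *In some coin world, every task in $\mathcal C\cup\{t_1,\dots,t_{n-1}\}$ has error at most $1/N$, while $t_n^f=0$ and $t_n^g=1$ on every input. Only the last module of $t_n$ outputs coins.*

**Interpretation.** At depth $L=8$, the factor is $2^{125}$. No rare training input hides the discrepancy, because the bound $1/N$ holds at every input.

There is also an exact-match reading. Supply a uniform seed $r\in\{1,\dots,N\}$ with the prompt, and replace a coin $p$ by $\mathbf 1\{r\le Np\}$. All modules are then deterministic. Accuracy over the seed is at least $1-1/N$ on every training task and input, and it is zero on $t_n$.

**Corollary 3.4 (Adaptive prompt selection).** *In the setting of Theorem 3.3, suppose an algorithm knows $f$ and $g$ and is told that one of them is the truth. It adaptively chooses at most $q$ prompts, each a task from $\mathcal C\cup\{t_1,\dots,t_{n-1}\}$ with arbitrary inputs. For each prompt, it sees a fresh sample of the true final answer. If it answers $t_n$ correctly with probability at least $2/3$ under each truth, then $q\ge N/3$.*

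The algorithm need not be modular or efficient. By contrast, a single label for the first step of $t_n$ would tell it which truth holds.

**Theorem 3.5 (Sharp rates).** *Let $\mathcal C$ certify a composition $t$ of depth at most $L$, and let $k\ge2$ bound all arities.*

1. *If $t$ is a chain, or if every task has depth one, then $\kappa(\mathcal C,t)\le L$. This bound is attained.*
2. *If $t$ is a tree, then $\kappa(\mathcal C,t)\le2^L$. In general, $\kappa(\mathcal C,t)\le2^{k^L}$.*
3. *Some fixed two-step curriculum certifies trees of depth at most $L$ with amplification $2^{\Omega(L)}$, and general compositions of depth at most $L$ with amplification $2^{2^{\Omega(L)}}$. So does some fixed binary read-once curriculum.*

> **Takeaway.** Under final-answer supervision, merging results costs one exponential in the worst case, and reusing results costs a second. Supervising individual steps removes both.

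## 4 Conclusion

For final-answer supervision with arbitrary modules, local witnesses cannot be strengthened into an efficient exact criterion. Even together with certification, they cannot give a general error bound better than doubly exponential.

**Implications for curriculum design.** Coverage of module interfaces does not measure how much evidence a test composition needs. A short flip sequence gives a usable guarantee, since its length bounds the amplification. Stronger guarantees must use further information, such as intermediate traces or restrictions on the modules.

**Limitations and future work.** These are worst-case results, and we report no experiments. The hard curricula have large constant size and use tasks with several inputs. States are encoded with $O(L)$ bits in the tree example and $O(2^L)$ bits in Theorem 3.3, the growth that repeated concatenation produces. Corollary 3.4 uses random answers and a prescribed pool of tasks. We do not determine the smallest task depth at which read-once curricula become hard.

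## Appendix A. Related Work

**Compositional generalization.** Wiedemer et al. (2023) give sufficient support conditions when the composition function is known. Chang et al. (2026) define coverage by substituting functionally equivalent input fragments. They prove a tight sample bound for a two-hop structure and observe that a variable acting along several paths impairs generalization. Their substitutions change the inputs of a fixed task, whereas our flips change which implementation evaluates a module.

**Learning from outcomes.** Barzilai et al. (2026) study when verifiable rewards recover a composition, noting that later steps can compensate for wrong ones. Rajaraman et al. (2026) give curriculum guarantees for semiautomata, whose computations are chains. Golatkar et al. (2026) obtain an exponential bound on end-to-end queries by hiding a disagreement at one input. Our training error is small at every input.

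**Algebra and complexity.** Proposition 3.1 adapts Birkhoff's (1935) completeness argument, with distances in the spirit of Mardare et al. (2016). Certification is an instance of Isbell's (1966) notion of dominion, and the chain criterion is his zigzag theorem for free monoids. Our simulation uses the undirected configuration graphs of Lewis and Papadimitriou (1982) and Bennett's (1973) idea of computing and then uncomputing. Exponential-space hardness is known for other word problems (Mayr and Meyer, 1982), including problems with compressed inputs (Lohrey, 2006).

**Positioning.** Those reductions may choose the two sides of each equation separately. Training supplies only equations $s^f=s^g$, with the same term on both sides, and the goal must have that form too. For unary modules, this restriction makes the problem easy. Our new ingredient is a simulation of space-bounded computation under the same restriction, using two steps per equation.

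## Appendix B. Detailed Comparisons

**Comparison with Kong et al. (2026).** Their local-witness theorem concerns the consistency of latent assignments, and their identification theorem observes whole traces. We contradict neither. We limit what can be concluded from final answers and from witnesses at the level of module names and wiring. For instance, the chain criterion below shows that training on all chains of depth three certifies no chain of depth four. Transfer between those depths must therefore draw on traces, the particular skills, or inductive bias.

**Comparison with He et al. (2026).** Their bound from atomic to compound tasks corresponds to the one-step column of Table 1. Their reverse bound assumes that a mistake in the first step prevents a correct final answer. We determine the worst-case transfer between compound tasks without such an assumption. In Theorem 3.3, the learner's first module differs from the true one on every input.

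## Appendix C. Flips and Upper Bounds

### C.1 Proof of Proposition 3.1

**Step 1: Flips bound the error.** Suppose every task has error at most $\varepsilon$, and fix the inputs of $t$. A flip changes the value of the replaced subterm by at most $\varepsilon$. The surrounding modules are nonexpansive, so the final value also changes by at most $\varepsilon$. If $D<\infty$, then $\operatorname{err}(t)\le D\varepsilon$. Hence $t$ is certified and $\kappa\le D$.

**Step 2: Construct a coin world.** For a coloring $w$ of $t$, let $\delta(w)$ be the least number of top flips in a sequence from $t^0$ to $w$, or $\infty$ if there is none. If $D<\infty$, choose a positive integer $N\le D_{\rm top}$ and put
$$p(w)=\min\{1,\delta(w)/N\}.$$
If $D=\infty$, put $p(w)=\mathbf 1\{\delta(w)=\infty\}$. In both cases, $p(t^0)=0$ and $p(t^1)=1$.

Let $Z$ be the set of flip-equivalence classes $[w]$ of colorings of proper subterms of $t$, including its input variables. Let $X$ consist of $Z$, an extra state $\bot$, and the values of $p$. For any colored term $w$, define
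$$\operatorname{val}(w)=\begin{cases}[w]&\text{if $w$ colors a proper subterm of $t$},\\ p(w)&\text{if $w$ colors $t$},\\ \bot&\text{otherwise.}\end{cases}$$
Set
$$f_h([u_1],\dots,[u_k])=\operatorname{val}\big(h^0(u_1,\dots,u_k)\big),$$
and define $g_h$ in the same way with $h^1$. Both return $\bot$ if an argument is outside $Z$. These maps are well defined, since a flip inside an argument is not a top flip and changes neither the class nor $\delta$. This is a coin world.

**Step 3: Evaluate the tasks.** A composition $s$ returns $\bot$ if one of the inputs it uses is outside $Z$. On inputs $[u_1],\dots,[u_r]$, its two evaluations are $\operatorname{val}(s^0(u))$ and $\operatorname{val}(s^1(u))$. This follows by induction on $s$, because a term can be a subterm of $t$ only if all its arguments are proper subterms of $t$.

For $s\in\mathcal C$, the terms $s^0(u)$ and $s^1(u)$ differ by one flip. Their values are therefore equal unless both color $t$. In that case the flip is a top flip, so the values differ by at most $1/N$ when $D<\infty$, and are equal when $D=\infty$.

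On the classes of its own input variables, $t$ evaluates to 0 under $f$ and to 1 under $g$. If $D<\infty$, taking $N=D_{\rm top}$ gives $\kappa\ge D_{\rm top}$. If $D=\infty$, the metric is discrete, the training error is zero, and the test error is one. ∎

### C.2 Proof of parts 1 and 2 of Theorems 3.2 and 3.5

**One-step curricula.** If $t$ is certified, every module occurrence is flipped at least once. Hence the subterm rooted at each occurrence is a substitution instance of a task.

Conversely, suppose this holds and the training error is at most $\varepsilon$. At a step $h$, let $\xi$ be the true arguments and $\eta$ the learned ones. Identical subterms have identical true values, so $\xi$ satisfies the input repetitions of the matching task. Thus
$$d\big(f_h(\xi),g_h(\eta)\big)\le d\big(f_h(\xi),g_h(\xi)\big)+d\big(g_h(\xi),g_h(\eta)\big)\le\varepsilon+\max_i d(\xi_i,\eta_i).$$
Induction gives $\operatorname{err}(t)\le L\varepsilon$. The condition is checkable in polynomial time by identifying identical subterms from the bottom up.

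**Chains.** Number the modules $1,\dots,L$ in order of application. On the vertices $0,\dots,L$, join $i<j$ when modules $i+1,\dots,j$ form a task. Associate with a coloring $c$ the vector $\sum_j c_j(e_j-e_{j-1})$, where the $e_j$ are standard basis vectors.

A flip adds $\pm(e_j-e_i)$ for an edge $\{i,j\}$, so it preserves the coordinate sum on each connected component. The vectors of $t^0$ and $t^1$ are $0$ and $e_L-e_0$. Certification therefore forces $0$ and $L$ to be connected.

Conversely, associate with vertex $i$ the coloring that is 0 on the first $i$ modules and 1 on the rest. A simple path from $L$ to $0$ gives at most $L$ flips from $t^0$ to $t^1$. This proves both the bound and the polynomial-time criterion. The bound is attained by $\mathcal C=\{a(x)\}$ and the $L$-fold iterate of $a$, with $X=\mathbb R$, $f_a(x)=x$ and $g_a(x)=x+\varepsilon$.

**Trees and reuse.** Let $|t|$ count the module occurrences in the unfolded term. Then $|t|\le L$ for trees and $|t|\le k^L$ in general. There are $2^{|t|}$ colorings, so a finite $D$ is less than $2^{|t|}$. A flip sequence can be guessed one step at a time in space polynomial in $|t|$. Savitch's (1970) theorem, which gives NPSPACE = PSPACE and NEXPSPACE = EXPSPACE, completes the proof. ∎

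## Appendix D. Simulating a Machine by Flips

**Proof roadmap.** We wrap a machine tape around a tree. Each node stores its tape squares in the colors of copies of one unary module $a$. Flips run the machine forward or backward. A parity obstruction prevents recoloring the whole term unless the machine accepts.

### D.1 Machines on skeletons

A *skeleton* $S$ is a finite ordered rooted tree. Its root is named $\omega$ and has one child. Every other internal node is named $H$ and has two children. Leaves have names from a fixed finite set.

Walk around $S$ depth first, starting and ending at the root. If $S$ has $E$ edges, the walk makes $m=2E+1$ visits. Treat these visits as tape squares. Each square has a read-only label giving its node's name and which visit to that node it is. The root owns squares $1$ and $m$, an $H$ node owns three squares, and a leaf owns one. Consecutive squares belong to the two ends of an edge.

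A *machine* $M$ is a deterministic Turing machine on this tape, with a writable track that is initially blank. It starts on square 1, moves its head at every step, and has no move off the tape. It accepts by reaching square 1 in a designated state, where it halts.

The *content* of a node records the symbols on its squares, together with the head's position and state if the head is there. Each name $h$ has a finite set $\Gamma_h$ of possible contents and an initial content $\sigma_h$.

Every machine step crosses one edge of $S$. It is described by a *transition*: a parent name, a child position, a child name, and the changes $\sigma\to\sigma'$ and $\tau\to\tau'$ in the contents of the parent and child. There are finitely many transitions, and they do not depend on $S$. Since the head changes node, $\sigma\ne\sigma'$ and $\tau\ne\tau'$.

**Lemma D.1.** *If a sequence of forward and backward steps leads from the initial configuration to an accepting one, then $M$ accepts, and the sequence traverses every step of its run.*

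*Proof.* Each configuration has at most one successor, and the accepting one has none. Its connected component therefore has fewer edges than vertices, so it is a tree, with every edge directed toward the accepting configuration. The run is the unique simple path from the initial configuration to the accepting one. Every walk between them traverses each edge of that path. ∎

### D.2 The two-step simulation

**Registers.** Call $\sigma\in\Gamma_h$ *free* if $h\ne\omega$, or if $\sigma$ shows the head accepting on square 1. The register set $R_h$ contains:

- *base registers* $(\sigma,0)$ and $(\sigma,1)$ for every $\sigma\in\Gamma_h$, and also $(\sigma,2)$ when $\sigma$ is free;
- one *port* for each transition and each side of it, parent or child, that has name $h$;
- padding, if needed, so that $|R_h|\ge6$.

Let the module $h$ have one argument for each register and one for each child. Define $t_S$ by placing these modules on $S$ and putting $a(x)$ in every register slot.

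In a coloring of $t_S$, let $W_v\subseteq R_h$ be the set of registers of node $v$ whose color differs from that of $v$ itself. Both $t_S^0$ and $t_S^1$ have $W_v=\varnothing$ at every node.

**Lemma D.2.** *For each machine $M$ there is a two-step curriculum $\mathcal C_M$ such that, for every skeleton $S$, it certifies $t_S$ exactly when $M$ accepts on $S$. In that case, $D_{\rm top}(\mathcal C_M,t_S)$ is at least the number of times the head leaves square 1.*

*Proof.*

**Step 1: Local tasks.** For a port $\pi$ whose side changes from $\sigma$ to $\sigma'$, put $Y_\pi=\{(\sigma',1),\pi\}$. Consider the following pairs $(Y,Y')$ of disjoint subsets of $R_h$:

- the *start pair* $\big(\varnothing,\{(\sigma_h,0)\}\big)$;
- the *idle pairs* $\big(\{(\sigma,j)\},\{(\sigma,j')\}\big)$, for distinct base registers with the same content;
- the *port pairs* $\big(\{(\sigma,0)\},Y_\pi\big)$ and $\big(R_h\setminus Y_\pi,\{(\sigma',1)\}\big)$.

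For each pair, include the task $y_1=a(x)$, $y_2=h(\cdots)$ with the following wiring. Slots in $Y$ receive an input $x'$, and slots in $Y'$ receive an input $x''$. The remaining register slots, of which there is at least one, receive $y_1$. Child slots receive fresh inputs.

This task can be flipped at $v$ exactly when $Y$ and $Y'$ are each monochromatic and all other registers have the color of $v$. Equivalently, $W_v\in\{\varnothing,Y,Y',Y\cup Y'\}$. The flip changes the color of $v$ and of the registers outside $Y\cup Y'$, so it acts on $W_v$ by
$$Y\leftrightarrow Y',\qquad \varnothing\leftrightarrow Y\cup Y'.\tag{1}$$

**Step 2: Joint tasks.** For each transition, with parent port $\pi$ and child port $\pi'$, include the following task. It applies the child module and feeds the result to the parent module in the specified position. The parent's slots in $Y_\pi$ and the child's slots in $Y_{\pi'}$ all receive $x'$. All other register slots of both receive $x''$. The remaining child slots receive fresh inputs.

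Write $R,R'$ for the two register sets. This task can be flipped at a matching edge $(u,v)$ exactly when $u$ and $v$ have the same color and $(W_u,W_v)$ is one of the four pairs in (2). The flip changes the colors of $u$ and $v$ only, so it acts by
$$(Y_\pi,Y_{\pi'})\leftrightarrow(R\setminus Y_\pi,\ R'\setminus Y_{\pi'}),\qquad(\varnothing,\varnothing)\leftrightarrow(R,R').\tag{2}$$

Let $\mathcal C_M$ consist of the local and joint tasks. Each has depth two and at most five inputs. Rules (1) and (2) describe all possible flips on colorings of $t_S$.

**Step 3: Every flip sequence follows the machine.** Starting from $t_S^0$, rules (1) and (2) produce only the sets in the following table. We assign each a content and a parity.

| Set $W$ | Content | Parity |
|---|---|---|
| $\varnothing$ | $\sigma_h$ | 0 |
| $R_h$ | $\sigma_h$ | 1 |
| $\{(\sigma,0)\}$ | $\sigma$ | 1 |
| $\{(\sigma,1)\}$ | $\sigma$ | 0 |
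| $\{(\sigma,2)\}$ | $\sigma$ | undefined |
| $Y_\pi$, for $\pi:\sigma\to\sigma'$ | $\sigma$ | 0 |
| $R_h\setminus Y_\pi$ | $\sigma'$ | 1 |
| Union of an idle pair or a port pair | $\sigma_h$ | 1 |

These assignments are unambiguous. The set $Y_\pi$ has size two and determines its port, and its complement has size $|R_h|-2\ge4$. An idle union has size two and contains no port. A port union has size $3$ or $|R_h|-1$.

The contents of $t_S^0$ form the initial configuration. Rule (1) and the second case of (2) preserve all contents. The first case of (2) performs one transition, forward or backward. Thus every flip sequence gives a walk among machine configurations, with at most one step per flip.

**Step 4: Recoloring the term forces acceptance.** The top flips are exactly the flips that change the root's color, and no other flip changes the root's set $W$. A sequence from $t_S^0$ to $t_S^1$ therefore has an odd number of top flips, while the root's set starts and ends at $\varnothing$.

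By the table, every top flip changes the root's parity unless it enters or leaves a set $\{(\sigma,2)\}$. The root must therefore visit such a set. At the root, these sets exist only for accepting contents.

By Lemma D.1, $M$ accepts and the walk traverses every step of its run. Each step leaving square 1 involves the root, so it requires its own top flip. This proves necessity and the bound on $D_{\rm top}$.

**Step 5: Acceptance permits recoloring.** Suppose $M$ accepts. At a free content $\sigma$, three idle flips go around the triangle $(\sigma,0),(\sigma,1),(\sigma,2)$. They restore the node's set and reverse its color. Every content of a non-root node is free.

Apply the start task at every node. To perform a transition across an edge $(u,v)$, proceed as follows.

1. Use idle flips to reach $\{(\sigma,0)\}$ and $\{(\tau,0)\}$. At the root, use only the registers with $j\in\{0,1\}$.
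2. If the colors of $u$ and $v$ differ, take the child $v$ around its triangle.
3. Use port tasks to reach $(Y_\pi,Y_{\pi'})$. The two colors again agree.
4. Flip the joint task, and use port tasks to reach $\{(\sigma',1)\}$ and $\{(\tau',1)\}$.

A backward transition is performed symmetrically.

Run $M$ to acceptance, take the root once around its triangle, and run $M$ backward to its initial configuration. Move every node to $\{(\sigma_h,0)\}$, and use triangles to give every non-root node color 0. Finally, apply the start task everywhere.

All sets are now empty, and all non-root nodes have color 1. The root has followed a closed walk of alternating parities with one triangle inserted. It has been flipped an odd number of times, so it also has color 1. The coloring is $t_S^1$, and Proposition 3.1 gives certification. ∎

### D.3 The binary read-once simulation

**Lemma D.3.** *Lemma D.2 also holds with a binary read-once curriculum, after each skeleton module in $t_S$ is replaced by a term of constant size in binary modules.*

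*Proof.* We first keep the original arities and registers.

**Step 1: Tasks.** For $U\subseteq R_h$, let $h[U]$ be the following term. Slots in $U$ and child slots receive fresh inputs. Every other register slot receives $a$ applied to a fresh input. This term can be flipped at $v$ exactly when $W_v\subseteq U$, and the flip replaces $W_v$ by $U\setminus W_v$.

Include $h[U]$ whenever $U$ is the union of a start pair or an idle pair. For each transition, include two more tasks. The *entry task* plugs the child term with $U=\{(\tau,0),\pi'\}$ into the specified position of the parent term with $U=\{(\sigma,0),\pi\}$. The *exit task* does the same with $\sigma',\tau'$ in place of $\sigma,\tau$. Flipping either also requires the two nodes to have the same color. All these tasks are read-once and have bounded size.

**Step 2: Every flip sequence follows the machine.** Call a node *busy* if its set contains a port. We maintain that every other node has an empty set, a base singleton or an idle union, with content as in the table. A busy node retains the content it had before becoming busy.

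Start and idle tasks apply only to non-busy nodes and preserve contents. An entry or exit task applied to two non-busy nodes makes both busy. A node with a base singleton receives the singleton of its port, and a node with the empty set receives all of $U$.

A port determines the transition and the neighboring node involved. Hence the next flip touching either of these nodes is the entry or exit task of the same transition on the same edge, and it makes both non-busy. There are two cases.

- If it is the same task as before, it undoes the earlier flip.
- If it is the other task, both sets must be port singletons, because $\sigma\ne\sigma'$ and $\tau\ne\tau'$. Both nodes therefore began with the appropriate base singletons, and the two flips perform the transition forward or backward.

This preserves the invariant and again gives a walk among configurations.

**Step 3: Parity and the converse.** Give port singletons parity 0, and give the entry and exit sets $U$ parity 1. Keep the earlier parities for non-busy sets. Step 4 of Lemma D.2 now applies unchanged. So does Step 5, with each transition performed from the registers $(\cdot,0)$ by matching the two colors and flipping the entry and exit tasks in turn.

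**Step 4: Reduce the arity.** In $t_S$ and in every task, replace each $k$-ary skeleton module $h$ by
$$h_1\big(z_1,h_2(z_2,\dots,h_{k-1}(z_{k-1},z_k)\dots)\big),$$
using fresh binary names. Every task begins with some $h_1$ and contains only complete blocks of this form. Blocks therefore flip as units, and the flip sequences from $t_S^0$ and their top flips are unchanged. ∎

## Appendix E. Proofs of the Lower Bounds

**The counter.** Let $M_{\rm count}$ treat squares $2,\dots,m-1$ as a binary counter, with blank meaning zero. It repeatedly leaves square 1, adds one, and returns. When a carry reaches square $m$, it returns and accepts. It accepts on every skeleton and leaves square 1 exactly $2^{m-2}$ times.

### E.1 Proof of Theorem 3.3

Use a single leaf name $B$, so that the library is $\{a,B,H,\omega\}$, and take $\mathcal C=\mathcal C_{M_{\rm count}}$ from Lemma D.2. Define
$$y=a(x),\qquad T_0=B(y,\dots,y),\qquad T_j=H(y,\dots,y,T_{j-1},T_{j-1}),\qquad t_n=\omega(y,\dots,y,T_n).$$
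This program has $L=n+3$ steps. It unfolds to $t_S$ for a skeleton with $2^{n+1}-1$ edges, so $m=2^{n+2}-1$. Lemma D.2 gives part 1 and
$$D_{\rm top}(\mathcal C,t_n)\ge2^{m-2}=N.$$

For part 2, take a connected fragment with at most $n-1$ modules. If its top is $\omega$ or the highest $H$, it contains no $B$ and at most $n-1$ levels of $H$. It then occurs at the corresponding position of $t_{n-1}$. Otherwise it is a single $a$ or lies inside a copy of $T_{n-1}$, and both occur in $t_{n-1}$.

For part 3, take the coin world of Appendix C.1 for $t_n$ and this $N$. Its numbers are multiples of $1/N$, and only $\omega$ outputs them. Every task in $\mathcal C$ has error at most $1/N$. For $j<n$, no substitution instance of $t_j$ is a subterm of $t_n$, so both evaluations of $t_j$ are always $\bot$. On the input $[x]$, the two evaluations of $t_n$ are 0 and 1.

Finally, replace $f_a$ and $g_a$ by the constant functions with values $[a^0(x)]$ and $[a^1(x)]$. These values are distinct, since no task matches $a(x)$. In all the compositions concerned, an input that feeds $a$ feeds nothing else. The change therefore amounts to fixing that input to $[x]$. The training bounds persist, and $t_n^f=0$ and $t_n^g=1$ on every input. ∎

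### E.2 Proof of Corollary 3.4

We use Le Cam's two-point argument. Run the algorithm under both truths with the same internal randomness. While the histories agree, the next prompts agree, and their answers can be coupled to differ with probability at most $1/N$. The final predictions therefore differ with probability at most $q/N$.

The correct answers are different, so the two success probabilities sum to at most $1+q/N$. If each is at least $2/3$, then $q\ge N/3$. ∎

### E.3 Proof of Theorem 3.5, part 3

Apply Lemma D.2 or Lemma D.3 to $M_{\rm count}$. The skeleton of Appendix E.1 gives a certified program of depth $O(n)$ with $D_{\rm top}\ge2^{2^{n+2}-3}$.

For trees, take any skeleton with $n$ leaves and compute every module occurrence separately. The depth is $O(n)$ and $m=4n-1$, so $D_{\rm top}\ge2^{4n-3}$. In each case, choose $n$ proportional to $L$ and apply Proposition 3.1. ∎

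### E.4 Proof of Theorem 3.2, part 3

By padding, there is a PSPACE-complete binary language decidable in deterministic space $O(n)$, and an EXPSPACE-complete binary language decidable in deterministic space $O(2^n)$. Use the leaf names $B_0,B_1,B$.

For the first language, map a word $w$ of length $n\ge1$ to a skeleton whose leaves, from left to right, are $B_{w_1},\dots,B_{w_n}$. A fixed machine reads $w$ from the tape labels and decides membership on the writable track. Constant factors in space are absorbed into its alphabet. The term $t_S$ is a tree program with $O(n)$ steps.

For the second language, also attach a complete binary subtree of height $n$ whose leaves are named $B$. The tape now has at least $2^n$ squares, so a fixed machine again decides membership. Reusing identical subterms, as in Appendix E.1, gives a program for $t_S$ with $O(n)$ steps.

Both programs can be written in polynomial time. By Lemma D.2 or Lemma D.3, each is certified by the corresponding fixed curriculum exactly when $w$ belongs to the language. ∎

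## References

- Barzilai, D., Wolf, Y., and Basri, R. (2026). When are compositional problems learnable from verifiable rewards? arXiv:2602.07992.
- Bennett, C. H. (1973). Logical reversibility of computation. *IBM Journal of Research and Development* 17.
- Birkhoff, G. (1935). On the structure of abstract algebras. *Proceedings of the Cambridge Philosophical Society* 31.
- Chang, H., et al. (2026). Characterizing pattern matching and its limits on compositional task structures. *ICLR*. arXiv:2505.20278.
- Golatkar, A., et al. (2026). Skeleton coding: Program structure as control for AI agents. arXiv:2610.38214.
- He, Y., Li, Y., Wang, Y., and Vitercik, E. (2026). Compositional reasoning in language models under reinforcement learning post-training. arXiv:2609.19465.
- Isbell, J. R. (1966). Epimorphisms and dominions. *Proceedings of the Conference on Categorical Algebra, La Jolla 1965*.
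- Kong, L., et al. (2026). From reasoning traces to reusable modules: Understanding compositional generalization in language model reasoning. *ICML*. arXiv:2606.18089.
- Lewis, H. R., and Papadimitriou, C. H. (1982). Symmetric space-bounded computation. *Theoretical Computer Science* 19.
- Lohrey, M. (2006). Word problems and membership problems on compressed words. *SIAM Journal on Computing* 35.
- Mardare, R., Panangaden, P., and Plotkin, G. (2016). Quantitative algebraic reasoning. *LICS*.
- Mayr, E. W., and Meyer, A. R. (1982). The complexity of the word problems for commutative semigroups and polynomial ideals. *Advances in Mathematics* 46.
- Rajaraman, N., et al. (2026). Learning to reason with curriculum II: Compositional generalization. arXiv:2606.27721.
- Savitch, W. J. (1970). Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4.
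- Wiedemer, T., Mayilvahanan, P., Bethge, M., and Brendel, W. (2023). Compositional generalization from first principles. arXiv:2307.05596.
- Yuan, L., et al. (2025). From $f(x)$ and $g(x)$ to $f(g(x))$: LLMs learn new skills in RL by composing old ones. arXiv preprint.
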